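# Mixture of Regression Models with Varying Mixing Proportions: The Limits of Uniform Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Yao (2012) estimate the parameters of a $C$-component normal mixture of linear regressions at the root-$n$ rate when the proportions are smooth functions of a covariate $Z$. Their rate holds at a fixed model. We study the minimax Hausdorff risk when the components need not be separated. We assume bounded parameters, a covariate density bounded above and below, and $s$-Hölder proportions on $[0,1]^d$ that exceed a small constant.

Suppose the Gram matrix of the proportions has smallest eigenvalue at least $a^2$, with $a$ small. When $Z$ and the regressors have a joint density, we find the exact order of the risk in $n$ and $a$, both for a known common variance and for unknown unequal variances. Although the target is finite dimensional, the risk has a nonparametric phase if and only if $s<(C-1)d/2$.

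When $Z$ is itself a regressor, the answer changes. With a known variance, varying proportions then give no improvement over the constant-proportion rate. With unknown variances and fixed $a$, the risk for the coefficients is at least of order $n^{-1/(8C-12)}$, against $n^{-1/(4C)}$ in the first design.

**Keywords:** Mixture of regression models, Minimax lower bound, Semiparametric model, Method of moments, Weak instruments

## 1. INTRODUCTION

A mixture of regressions describes a population made of several latent groups, each with its own linear model. Huang and Yao (2012) let the group probabilities change with a covariate:

$$Y|_{X=x,Z=z}\sim\sum_{c=1}^C\pi_c(z)N(\mathbf x^T\boldsymbol\beta_c,\sigma_c^2),\qquad \mathbf x=(1,x^T)^T. \tag{1.1}$$

The functions $\pi_c$ are unknown and smooth, and $Z$ may or may not be one of the regressors. Under a positive definite information matrix, they prove that a backfitting estimator of the $\boldsymbol\beta_c$ and $\sigma_c^2$ is root-$n$ consistent. That matrix degenerates as components approach one another. We ask what rate any estimator can guarantee uniformly, and how this rate depends on the proportions.

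For constant proportions and no regressors, the answer is known. The minimax rate is $n^{-1/(4C-2)}$ for a known variance (Heinrich and Kahn, 2018; Wu and Yang, 2020). For unknown unequal variances it is $n^{-1/(8C-4)}$, by Hardt and Price (2015) for $C=2$ and Nguyen et al. (2026) in general. Ho et al. (2022) and Do et al. (2025) give rates for regression mixtures with constant proportions.

Changing weights are known to aid identification (Davies and Eldar, 2012; Henry et al., 2014). The closest quantitative result we know is that of Liu et al. (2022). They resolve $C$ point sources from several Fourier snapshots with bounded deterministic noise, at the $C$-th root of the noise level. Model (1.1) differs in three ways: the variances are unknown, the pattern of variation must be learned nonparametrically, and the components move with the covariates. Each affects the rate. Under the conditions of Section 2.1, we prove the following.

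(a) When $(X,Z)$ has a joint density and the proportions have full rank, we determine the minimax risk for every small strength of variation $a$. It has three phases if $s<(C-1)d/2$ and two otherwise. Variation of size at most $n^{-s/(4s+d)}$ never improves the rate.

(b) In the same design, with unknown variances and proportions of rank at least $r\ge2$ and fixed small strength, the minimax rate for the regression coefficients is $n^{-1/(8C-4r)}$.

(c) When $Z$ is a regressor, as in both numerical examples of Huang and Yao, the gain from variation disappears if the variance is known. If the variances are unknown, variation can lower the denominator $8C-4$ by at most $8$, whatever $C$ is.

Section 2 gives the model, the estimator and the theorems. Section 3 illustrates the rates, Section 4 lists what remains open, and Section 5 contains the proofs.

## 2. ESTIMATION PROCEDURE AND MINIMAX PROPERTIES

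### 2.1 The Model and the Risk

We observe $n\ge2$ independent copies of $(X,Y,Z)$ from (1.1), with $C\ge2$, $X\in[0,1]^p$ and $Z\in[0,1]^d$. Fix $B\ge2$ and $s,L,\pi_0>0$.

**A.** One of two designs holds. In the *external* design, $(X,Z)$ has a density $f$ on $[0,1]^{p+d}$. In the *internal* design, $Z$ consists of the first $d$ coordinates of $X$, and $X$ has a density $f$ on $[0,1]^p$. In both, $f$ is unknown and $1/B\le f\le B$.

**B.** $\|\boldsymbol\beta_c\|\le B$. Either all variances are known to equal $1$, and we put $\kappa=1$, or they are unknown elements of $[1/B,B]$, and we put $\kappa=2$.

**C.** Each $\pi_c\ge\pi_0$, and its derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**D.** With $\boldsymbol\pi=(\pi_1,\dots,\pi_C)^T$, the $r$-th largest eigenvalue of $\Gamma=\int\boldsymbol\pi(z)\boldsymbol\pi(z)^Tdz$ is at least $a^2>0$.

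Here $1\le r\le C$. Constant proportions satisfy D with $r=1$, and $r=C$ requires linearly independent proportions. The components need not be separated, and $f$ need not be smooth.

The distance between two components is $\max\{\|\boldsymbol\beta-\boldsymbol\beta'\|,|\sigma^2-\sigma'^2|^{1/2}\}$. Let $d_H$ be the resulting Hausdorff distance between sets $\boldsymbol\eta=\{(\boldsymbol\beta_c,\sigma_c^2)\}_{c\le C}$. Define

$$R_n=\inf_{\hat{\boldsymbol\eta}}\ \sup\ \mathrm E\,d_H(\hat{\boldsymbol\eta},\boldsymbol\eta),$$

where the supremum is over the laws satisfying A–D with the given design and $\kappa$. Let $R_n^\beta\le R_n$ be the corresponding risk for the set $\{\boldsymbol\beta_c\}$ alone.

Throughout, $\pi_0$ is below a constant depending on $C$, and $a\le a_0$, where $a_0>0$ depends on $C,d,s,L$. These two restrictions are needed only for the lower bounds. The number $a$ may depend on $n$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $C,p,d,s,L,B,\pi_0$.

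### 2.2 A Minimum Distance Estimator

Let $\mathcal P$ be the space of polynomials in $(x,y)$ of degree at most $N_0=28C^2$, with the Euclidean norm $\|\cdot\|$ on coefficients. Divide $[0,1]^d$ into cubes of side $h=1/\lceil(K/a)^{1/s}\rceil$, where $K$ is a large constant.

Let $\mathcal S$ be spanned by products of a polynomial in $x$ of degree at most $N_0$ and a piecewise polynomial in $z$ of degree less than $s$ on these cubes. Let $\boldsymbol\varphi$ be the vector of a Lebesgue-orthonormal basis of $\mathcal S$ on the covariate domain. Put

$$b_P(\psi)=\mathrm E_P\{\psi(X,Y)\boldsymbol\varphi(X,Z)\},\qquad G_P(\psi,\chi)=b_P(\psi)^Tb_P(\chi),\qquad |\psi|_P=\|b_P(\psi)\|.$$

Split the sample in half, form the sample means $\hat b_1,\hat b_2$, and set $\hat G(\psi,\chi)=\hat b_1(\psi)^T\hat b_2(\chi)$. With $\epsilon=n^{-1/2}$ and $\tau=(\dim\mathcal S)^{1/2}/n$, define

$$D(P)=\sup_{\psi,\chi\in\mathcal P\setminus\{0\}}\frac{|\hat G(\psi,\chi)-G_P(\psi,\chi)|}{\epsilon\|\psi\||\chi|_P+\epsilon\|\chi\||\psi|_P+\tau\|\psi\|\|\chi\|}. \tag{2.1}$$

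Choose a law $\hat P$ in the class with $D(\hat P)<\inf D+1$, and let $\hat{\boldsymbol\eta}$ be its set of components. Since $D$ is continuous in the matrix $G_P$, this choice can be made measurably from a countable subclass.

### 2.3 Minimax Properties

Write $k=2C-r$ and

$$\Delta_n(l)=\min\Big[n^{-\frac1{4C-2}},\ \max\Big\{(na^2)^{-\frac1{2k}},\ \big(na^{2+\frac d{2s}}\big)^{-\frac1{2l-1}}\Big\}\Big].$$

**Theorem 1.** *In either design, $R_n\gtrsim\Delta_n(C)^{1/\kappa}$.*

**Theorem 2.** *In the external design, $R_n\lesssim\Delta_n(k)^{1/\kappa}$. In either design, $R_n\lesssim n^{-1/\{\kappa(4C-2)\}}$.*

If $r=C$, then $k=C$ and the bounds coincide in the external design.

**Corollary 1.** *Consider the external design.*

*(a) If $r=C$ and $s<(C-1)d/2$, then*

$$R_n^\kappa\asymp\begin{cases}(na^2)^{-1/(2C)}, & a\ge n^{-s/(2s+Cd)},\\[2pt] (na^{2+d/(2s)})^{-1/(2C-1)}, & n^{-s/(4s+d)}\le a\le n^{-s/(2s+Cd)},\\[2pt] n^{-1/(4C-2)}, & a\le n^{-s/(4s+d)}.\end{cases}$$

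*(b) For any $r$, if $s\ge(r-1)d/2$, then $R_n^\kappa\asymp\min\{n^{-1/(4C-2)},(na^2)^{-1/(4C-2r)}\}$.*

The middle phase in (a) is a curse of dimensionality for the parametric part of the model. Also, the threshold $n^{-s/(4s+d)}$ is much larger than the usual nonparametric rate $n^{-s/(2s+d)}$. Variation that could be estimated from labelled data may therefore be of no use for finding the components.

The next theorem concerns the coefficients alone.

**Theorem 3.** *In the external design with unknown variances, let $2\le r\le C$ and fix $a\le a_0$. Then $R_n^\beta\asymp R_n\asymp n^{-1/(8C-4r)}$, with constants that may also depend on $a$.*

The last theorem shows that these gains depend on $Z$ being excluded from the regression functions.

**Theorem 4.** *Consider the internal design.*

*(a) With known variance, $R_n^\beta\asymp R_n\asymp n^{-1/(4C-2)}$ for every $r$ and every $a\le a_0$.*

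*(b) With unknown variances, $R_n^\beta\gtrsim n^{-1/(8C-8)}$ if $r\le C-1$, and $R_n^\beta\gtrsim n^{-1/(8C-12)}$ if $r=C$.*

## 3. EXAMPLES

**Example 1.** Table 1 gives the order of $R_n$ for fixed small $a$. With six components, unknown variances and full rank, the external design has rate $n^{-1/24}$. In the internal design no estimator is faster than $n^{-1/36}$.

*Table 1: Minimax rates for fixed $a$*

| | $r=1$ | $r=C$, external | $r=C$, internal |
|---|---|---|---|
| Known variance | $n^{-1/(4C-2)}$ | $n^{-1/(2C)}$ | $n^{-1/(4C-2)}$ |
| Unknown variances | $n^{-1/(8C-4)}$ | $n^{-1/(4C)}$ | between $n^{-1/(8C-12)}$ and $n^{-1/(8C-4)}$ |

**Example 2.** Take the external design with $C=r=2$, unknown variances, $s=1$ and $d=4$. The risk is of order $(na^2)^{-1/8}$ for $a\ge n^{-1/10}$. It is of order $(na^4)^{-1/6}$ for $n^{-1/8}\le a\le n^{-1/10}$, and of order $n^{-1/12}$ for smaller $a$. With the smoothness and dimension used by Huang and Yao, $s=2$ and $d=1$, the middle phase first appears at $C=6$.

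## 4. DISCUSSION

In the external design, $Z$ acts as an instrument, and the estimator uses about $a^{-d/s}$ functions of it. The square root of that number enters the risk, as in regression with many weak instruments (Mikusheva and Sun, 2022). In the internal design, changes in the proportions can be cancelled by the movement of the regression lines.

Three rates are not determined here:

- Theorems 1 and 2 leave a gap for some $a$ when $1<r<C$ and $s<(r-1)d/2$.
- For $r\ge2$, the internal design with unknown variances is settled only up to the bounds in Theorems 1, 2 and 4.
- For $\kappa=2$, Theorem 1 is proved by perturbing variances, so the exact order of $R_n^\beta$ is obtained only for fixed $a$.

The estimator uses $a$ and $s$, and we make no claim about its computational cost.

## 5. PROOFS

For $\theta=(\mu,v)\in\mathbb R^2$, define $H_j$ by $e^{\mu t+vt^2/2}=\sum_jH_j(\theta)t^j/j!$. For $v>0$, $H_j(\theta)$ is the $j$-th moment of $N(\mu,v)$. For $\psi=\sum\psi_jy^j$, write $\tilde\psi=\sum\psi_jH_j$.

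Let $[\theta]$ denote a unit point mass. For a signed measure $\nu$, put $M_j(\nu)=\int H_j\,d\nu$ and $|\nu|_N=\|(M_0,\dots,M_N)\|$. The distance between points is $\max\{|\mu-\mu'|,|v-v'|^{1/2}\}$. All points lie in a fixed bounded set, and when $\kappa=1$ they share their second coordinate.

A translation acts on $(M_0,\dots,M_N)$ by a unit triangular matrix, so a bounded translation changes $|\nu|_N$ by a bounded factor. The dilation $(\mu,v)\mapsto(\mu/\rho,v/\rho^2)$ divides distances by $\rho$ and divides $M_j$ by $\rho^j$.

We use one published fact. A nonzero linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai et al., 2010, Proposition 7). By perturbation, any combination of $m$ normal densities has at most $2(m-1)$ sign changes. For equal variances, the classical bound for exponential sums is $m-1$.

Zhang and Zhang (2026) and Nguyen et al. (2026) also use this count. The induction over clusters in Lemma 3 is in the spirit of Heinrich and Kahn (2018).

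**Lemma 1.** *If $\nu$ has at most $m$ atoms, then $|M_j(\nu)|\le K_j|\nu|_{\kappa(m-1)}$ for every $j$, with $K_j$ independent of $\nu$.*

**Proof.** The $M_j$ are polynomials in the weights and atoms. By Hilbert's basis theorem, they all lie in the ideal generated by $M_0,\dots,M_N$ for some $N$. Scaling the weights to be bounded gives $|M_j(\nu)|\le K_j'|\nu|_N$. It remains to show $|\nu|_N\lesssim|\nu|_{\kappa(m-1)}$. After a translation we may assume that all $v>0$.

Suppose $|\nu_i|_N=1$ and $|\nu_i|_{\kappa(m-1)}\to0$. Along a subsequence all moments converge. The limits define a nonzero linear functional $\mathcal L$ on polynomials in $y$ that vanishes in degrees at most $\kappa(m-1)$.

The combination $f_i$ of normal densities given by $\nu_i$ has at most $\kappa(m-1)$ sign changes. Hence $Q_if_i\ge0$ for some polynomial $Q_i$ of unit norm and at most that degree. A subsequential limit $Q\neq0$ satisfies $\mathcal L(Q)=0$ and $\mathcal L\{Q(1+tU)^2\}\ge0$ for every polynomial $U$ and real $t$. Thus $\mathcal L(QU)=0$ for every $U$.

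Let $j$ be the least index with $\mathcal L(y^j)\ne0$. Taking $U=y^{j-\deg Q}$ gives a contradiction. ∎

**Lemma 2.** *Let $\nu=\nu'+\nu''$ have at most $m$ atoms, with the supports of $\nu'$ and $\nu''$ at least a fixed positive distance apart. Then $|\nu'|_N\lesssim|\nu|_N$ for $N=\kappa(m-1)$.*

**Proof.** Otherwise take a sequence with $|\nu|_N/|\nu'|_N\to0$ and convergent atoms. Group the atoms by their distinct limits $(\mu_g,v_g)$, and write $\nu=\sum_g\nu_g$. Each group belongs wholly to $\nu'$ or to $\nu''$. Normalize so that $\sum_g|\nu_g|_N=1$. Then $|\nu|_N\to0$, so all moments of $\nu$ tend to zero by Lemma 1.

Translate $\nu_g$ by $-(\mu_g,v_g)$. Its atoms then lie within some $\rho\to0$ of the origin. Lemma 1, applied after dilation, shows that its $j$-th moment is $O(\rho^{j-N})$ for $j>N$. Along a subsequence, its series $\sum M_jt^j/j!$ therefore converges coefficientwise to a polynomial $Q_g$, and the $Q_g$ are not all zero.

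It follows that $\sum_gQ_g(t)e^{\mu_gt+v_gt^2/2}\equiv0$. This is impossible, because the nonzero term with lexicographically largest $(v_g,\mu_g)$ dominates as $t\to\infty$. ∎

**Lemma 3.** *Let $\nu$ be carried by a set $T$ of at most $m$ points, and let $S\subset T$ be at distance at least $\delta\in(0,1]$ from $T\setminus S$. Then*

$$|\nu(S)|\lesssim\delta^{-\kappa(m-1)}|\nu|_{\kappa(m-1)}.$$

*If $\operatorname{diam}T\ge1/3$, the factor $\delta^{-\kappa(m-1)}$ can be replaced by $\delta^{-\kappa(m-2)}$.*

**Proof.** The case $m=1$ is trivial. Assume the first claim for $m-1$. A set of diameter at least $1/3$ splits into two nonempty parts at distance at least $1/(3m)$. Lemma 2 and the induction hypothesis, applied to each part, give the second claim for $m$.

For the first claim we may assume that $S$ and $T\setminus S$ are nonempty, so that $\rho=\operatorname{diam}T\ge\delta$. Translate a point of $T$ to the origin and dilate to diameter one. The second claim gives

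$$|\nu(S)|\lesssim(\rho/\delta)^{\kappa(m-2)}\rho^{-\kappa(m-1)}|\nu|_{\kappa(m-1)}\le\delta^{-\kappa(m-1)}|\nu|_{\kappa(m-1)}.\qquad∎$$

The next lemma produces two polynomials. The first detects a missed component. The second agrees with it on the true components and has a better norm bound, which yields the exponent $2k-1$ in Theorem 2.

**Lemma 4.** *Let $\theta_c,\theta_c'$, $c\le C$, satisfy $\delta=\max_c\min_{c'}\operatorname{dist}(\theta_c,\theta'_{c'})>0$. Let $\Gamma$ have $r$-th eigenvalue at least $a^2$, with $a\le1$. Suppose $\Gamma\succeq\bar\pi\bar\pi^T$ for a probability vector $\bar\pi$ with entries at least $\pi_0$. Then there are polynomials $\psi,\chi$ in $y$ of degree at most $\kappa k$ and a unit vector $e\in\mathbb R^C$ such that*

$$\tilde\psi(\theta_c')=0,\qquad\tilde\psi(\theta_c)=\tilde\chi(\theta_c)=e_c\qquad(c\le C), \tag{5.1}$$

$$e^T\Gamma e\gtrsim a^2,\qquad\|\psi\|\lesssim\delta^{-\kappa k},\qquad\|\chi\|\lesssim\delta^{-\kappa(k-1)}. \tag{5.2}$$

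**Proof.** Let $\theta_1$ attain $\delta$, and let $\rho$ be the diameter of all $2C$ points. Translate $\theta_1$ to the origin and dilate to diameter one. Put $\delta_1=\delta/\rho$. Every $\theta_c$ is within $\delta_1$ of a primed point, so $\{\theta_1,\theta_1',\dots,\theta_C'\}$ has diameter at least $1/3$.

Let $S$ index the unprimed points joined to $\theta_1$ by chains of unprimed points with steps shorter than $\delta_1/(2C)$. These points are at distance at least $\delta_1/(2C)$ from all the others, primed or not.

Let $\mathcal U$ be the space of polynomials of degree at most $\kappa k$ with $\tilde\psi(\theta'_c)=0$ for all $c$. Define $F:\mathcal U\to\mathbb R^C$ by $F\psi=(\tilde\psi(\theta_c))_c$. Orthogonal projection gives

$$\|F^*w\|=\min_{w'}\Big|\sum_c w_c[\theta_c]-\sum_c w_c'[\theta_c']\Big|_{\kappa k}. \tag{5.3}$$

Put $\gamma=c_1\delta_1^{\kappa(k-1)}$ for a small constant $c_1$. Let $W$ be spanned by the eigenvectors of $FF^*$ with eigenvalues below $\gamma^2$. Every unit $e\in W^\perp$ equals $F\psi$ for some $\psi$ with $\|\psi\|\le1/\gamma$. We seek such an $e$ with $e^T\Gamma e\gtrsim a^2$.

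If $\dim W<r$, then $W^\perp$ meets the span of the top $r$ eigenvectors of $\Gamma$ nontrivially, which gives $e$.

Suppose $\dim W\ge r$, and let $P_W$ be the projection onto $W$. We claim that $\|P_W1_S\|\le\pi_0/2$. If not, start from $P_W1_S$ and add vectors $P_W1_{\{c\}}$ as follows. While fewer than $r$ vectors have been chosen, take a unit $w\in W$ orthogonal to them. Since $\sum_Sw_c=0$ and $1\in S$, some $c\ne1$ has $|w_c|\ge1/C$. The vector $P_W1_{\{c\}}$ is at distance at least $1/C$ from the span of those already chosen, and we add it.

The resulting $r$ vectors are bounded and have Gram determinant bounded below. Hence some $w\in W$ has $\|w\|\lesssim1$, has $\sum_Sw_c=1$, and vanishes at $r-1$ indices other than $1$. The minimizing measure in (5.3) is carried by a set of at most $2C-r+1=k+1$ points that includes $\theta_1$ and all primed points. The second part of Lemma 3 gives $1\lesssim\delta_1^{-\kappa(k-1)}\gamma=c_1$. This is false for small $c_1$, so the claim holds.

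Consequently $\bar\pi^T(1_S-P_W1_S)\ge\pi_0/2$. Normalizing $1_S-P_W1_S$ gives $e\in W^\perp$ with $e^T\Gamma e\ge\pi_0^2/(4C)$.

In both cases we now have $\psi$ with $\|\psi\|\le1/\gamma$. For $\nu$ carried by $\{\theta_c\}$, Lemma 1 gives $|\int\tilde\psi\,d\nu|\lesssim\gamma^{-1}|\nu|_{\kappa(C-1)}$. This linear functional is therefore represented by a polynomial $\chi$ of degree at most $\kappa(C-1)$ with $\|\chi\|\lesssim1/\gamma$. Thus (5.1) holds.

Finally, undo the dilation and translation. Since $\delta\le\rho\lesssim1$ and $k\ge C$,

$$\|\psi\|\lesssim\rho^{-\kappa k}(\rho/\delta)^{\kappa(k-1)}\le\delta^{-\kappa k},\qquad\|\chi\|\lesssim\rho^{-\kappa(C-1)}(\rho/\delta)^{\kappa(k-1)}\lesssim\delta^{-\kappa(k-1)}.\qquad∎$$

**Lemma 5.** *Let $\boldsymbol\eta,\boldsymbol\eta'$ satisfy B, and let $\delta>0$ be the largest distance from a component of $\boldsymbol\eta$ to $\boldsymbol\eta'$. Put $\theta_c(x)=(\mathbf x^T\boldsymbol\beta_c,\sigma_c^2)$, and define $\theta'_c(x)$ likewise. Let $\Gamma(x)$ be bounded and measurable and satisfy the hypotheses of Lemma 4 for each $x\in[0,1]^p$.*

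*Then there are $\psi,\chi\in\mathcal P$ and a polynomial vector $e(x)$ of degree at most $N_0$ that satisfy (5.1) for every $x$, the two norm bounds in (5.2), and*

$$\int\|e\|^2dx\le1,\qquad\int e^T\Gamma e\,dx\gtrsim a^2.$$

**Proof.** By compactness, for polynomials $Q$ of bounded degree and unit norm, the measure of $\{x\in[0,1]^p:|Q(x)|<t\}$ tends to zero uniformly as $t\to0$. Apply this to the differences of the regression functions. It yields a set $E$ of measure at least $1/2$ on which $\max_c\min_{c'}\operatorname{dist}\{\theta_c(x),\theta'_{c'}(x)\}\gtrsim\delta$.

For fixed $x$, write (5.1) as $A(x)\zeta=0$, where $\zeta=(\delta^{\kappa k}\psi,\delta^{\kappa(k-1)}\chi,e)$ and polynomials in $y$ are identified with their coefficients. The matrix $A$ has $3C$ rows, and its entries are polynomials in $x$ of degree at most $4C$. Let $A_0$ be a maximal set of rows independent over the rational functions. Put

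$$Q=\det(A_0A_0^T),\qquad V=QI-A_0^T\operatorname{adj}(A_0A_0^T)A_0 .$$

These have degree at most $24C^2$, and $Q\not\equiv0$. Where $Q\ne0$, the matrix $V/Q$ is the orthogonal projection onto $\ker A$. Hence $AV\equiv0$ and $\|V\|_F^2\lesssim Q^2$.

Let $V_e$ consist of the rows of $V$ corresponding to $e$. For $x\in E$, Lemma 4 gives a vector in $\ker A(x)$ of bounded norm with $e^T\Gamma e\gtrsim a^2$. So $\operatorname{tr}(V_e^T\Gamma V_e)\gtrsim a^2Q^2$ on $E$, and

$$\int\operatorname{tr}(V_e^T\Gamma V_e)\gtrsim a^2\int_EQ^2\gtrsim a^2\int Q^2\gtrsim a^2\int\|V\|_F^2.$$

Some nonzero column $\zeta(x)$ of $V$ therefore satisfies $\int e^T\Gamma e\gtrsim a^2\int\|\zeta\|^2$. Scale it so that $\int\|\zeta\|^2=1$. Equivalence of norms on $\mathcal P$ gives the bounds on $\psi$ and $\chi$. ∎

**Proof of Theorem 2.** Under the true law $P$, the covariance matrix of $\hat b_i(\psi)$ has operator norm $O(\|\psi\|^2/n)$, because $f$ and the conditional moments of $Y$ are bounded. The two halves are independent, so $\hat G$ is unbiased and

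$$\operatorname{Var}\hat G(\psi,\chi)\lesssim\epsilon^2\|\psi\|^2|\chi|_P^2+\epsilon^2\|\chi\|^2|\psi|_P^2+\tau^2\|\psi\|^2\|\chi\|^2.$$

Take an orthonormal basis $(\psi_i)$ of $\mathcal P$ that diagonalizes $G_P$. If $\psi=\sum t_i\psi_i$, then $|t_i|\le\|\psi\|$ and $|t_i||\psi_i|_P\le|\psi|_P$. Thus $D(P)$ is at most the sum of the ratios in (2.1) over pairs of basis elements. Hence $\Lambda=D(P)+1$ has $\mathrm E\Lambda\lesssim1$. Both the true and the fitted law have $D\le\Lambda$.

Now let $P,P'$ be any two laws in the external class with $D\le\Lambda$. Suppose the distance $\delta$ of Lemma 5 is positive, and apply that lemma with $\Gamma(x)=\Gamma$, the Gram matrix of $P$. Its hypotheses hold with $\bar\pi=\int\boldsymbol\pi$.

By (5.1), $b_{P'}(\psi)=0$. Under $P$, both $\psi$ and $\chi$ have conditional mean $m=\boldsymbol\pi(z)^Te(x)$, and $\|m\|_2\gtrsim a$.

Let $\Pi$ be the projection onto $\mathcal S$. Taylor approximation of $\boldsymbol\pi$ gives $\|m-\Pi m\|_2\lesssim h^s$. For large $K$, this is at most $\|m\|_2/(2B^2)$. Therefore

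$$g:=|\psi|_P=|\chi|_P=\|\Pi(fm)\|_2\ge\frac{\langle fm,\Pi m\rangle}{\|m\|_2}\ge\frac{\|m\|_2}{2B}\gtrsim a.$$

Moreover $G_P(\psi,\chi)=g^2$ and $G_{P'}(\psi,\chi)=0$.

Put $g'=|\chi|_{P'}$. Comparing $G_P$ and $G_{P'}$ through $\hat G$ at $(\chi,\chi)$ gives

$$g'^2\le g^2+2\Lambda\epsilon\|\chi\|(g+g')+2\Lambda\tau\|\chi\|^2.$$

Since $\epsilon^2\le\tau$, we get $g'\lesssim g+\Lambda\tau^{1/2}\|\chi\|$. The same comparison at $(\psi,\chi)$ then gives

$$g^2\lesssim\Lambda\epsilon(\|\psi\|+\|\chi\|)g+\Lambda^2\tau\|\psi\|\|\chi\|.$$

Hence $a\lesssim\Lambda\epsilon\delta^{-\kappa k}$ or $a^2\lesssim\Lambda^2\tau\delta^{-\kappa(2k-1)}$. Since $\tau\lesssim a^{-d/(2s)}/n$,

$$\delta^\kappa\lesssim\Lambda\max\big\{(na^2)^{-1/(2k)},(na^{2+d/(2s)})^{-1/(2k-1)}\big\}. \tag{5.4}$$

Interchanging $P$ and $P'$ gives the same bound for $d_H^\kappa$, and we take expectations.

Every law satisfying A–C satisfies D with $r=1$ and $a=C^{-1/2}$. The estimator built for this larger class has risk $O(n^{-1/\{\kappa(4C-2)\}})$ by (5.4). Using whichever estimator has the smaller bound proves the first claim.

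In the internal design, use $r=1$, $a=C^{-1/2}$ and $\Gamma(x)=\boldsymbol\pi(z)\boldsymbol\pi(z)^T$. Then $\|m\|_2^2=\int e^T\Gamma e\,dx$ again, and the rest of the proof is unchanged. ∎

For the lower bounds we take uniform covariates. Let $\phi_\theta^\delta$ be the density of $N(\delta\mu,1+\delta^2v)$.

**Lemma 6.** *Let $\nu$ have bounded total variation and $M_j(\nu)=0$ for $j<N$. Let $\bar f$ be any probability mixture of the $\phi^\delta_\theta$. For small $\delta$, the $L^4(\bar f)$ norm of $\bar f^{-1}\int\phi_\theta^\delta\,d\nu$ is $O(\delta^N)$.*

**Proof.** Fourier transformation shows that the $j$-th derivative of $\phi_\theta^\delta$ in $\delta$ at zero is $(-1)^jH_j(\theta)\phi^{(j)}$, where $\phi$ is the standard normal density. Taylor's theorem gives $|\int\phi_\theta^\delta\,d\nu|\lesssim\delta^Ne^{-0.45y^2}$, while $\bar f\gtrsim e^{-0.55y^2}$. The claim follows from $4(0.45)>3(0.55)$. ∎

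**Proof of Theorem 1.** We compare two mixtures over random signs, a device used for semiparametric lower bounds by Robins et al. (2009).

*The two families.* Put $w_i=\binom{2C-1}{i}2^{2-2C}$ for $0\le i\le2C-1$. Let $\nu^0$ and $\nu^1$ give these weights to the even and the odd integers, respectively. They are probability measures with equal moments through degree $2C-2$. So they share orthonormal polynomials $p_0=1,p_1,\dots,p_{C-1}$. The measure $p_l\nu^b$ annihilates polynomials of degree less than $l$, and $p_l(\nu^1-\nu^0)$ annihilates those of degree less than $2C-1-l$.

Identify $i$ with $\theta=(i,0)$ if $\kappa=1$ and with $\theta=(0,i)$ if $\kappa=2$. Hypothesis $b$ has components $\phi_\theta^\delta$, with zero slopes, for $\theta$ in the support of $\nu^b$. The two component sets are at distance $\delta$. Write $\Delta=\delta^\kappa$.

For $r\ge2$, divide $[0,1]^d$ into $J=\lfloor(K_2a)^{-1/s}\rfloor^d$ equal cubes. Give each cube a type $l\in\{1,\dots,r-1\}$, with each type used at least $J/(2r)$ times. Give each cube also an independent uniform sign $\xi$.

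Fix a smooth function compactly supported in $(0,1)^d$ with integral $0$ and $L^2$ norm $1$. Shrink its domain onto each cube and multiply by $K_1a$ to obtain $\alpha(z)$. On a cube of type $l$, component $i$ has proportion

$$w_i\{1+\xi\alpha(z)p_l(i)\}.$$

For $r=1$, take $\alpha=0$.

The matrix $\Gamma$ is a weighted sum of the outer products of the $r$ independent vectors $(w_ip_l(i))_i$, $0\le l<r$. The weight is $1$ for $l=0$ and at least $K_1^2a^2/(2r)$ otherwise. Choose $K_1$ large, then $K_2$ large, then $a_0$ small. Then $|\alpha p_l(i)|\le1/2$, Conditions C and D hold for all signs, and $J\asymp a^{-d/s}$.

*A path between them.* Let $\nu^t=(1-t)\nu^0+t\nu^1$. For a cube of type $l$, put $\bar f=\int\phi^\delta_\theta\,d\nu^t$ and

$$g=\frac{\int\phi^\delta_\theta p_l\,d\nu^t}{\bar f},\qquad g_0=\frac{\int\phi^\delta_\theta\,d(\nu^1-\nu^0)}{\bar f},\qquad g_1=\frac{\int\phi^\delta_\theta p_l\,d(\nu^1-\nu^0)}{\bar f}.$$

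These have mean zero under $\bar f$, and $|\alpha g|\le1/2$. By Lemma 6, their $L^4(\bar f)$ norms are $O(\Delta^l)$, $O(\Delta^{2C-1})$ and $O(\Delta^{2C-1-l})$, respectively.

Let $\mathbb P_t$ be the law of the sample when the responses have conditional density $\bar f(1+\xi\alpha g)$ and the signs are averaged out. We bound its Fisher information $I(t)$. Given the covariates, the cubes are independent. A cube with $N$ observations has score

$$\mathrm E\Big\{\sum_{i=1}^N\frac{g_0(Y_i)+\xi\alpha_ig_1(Y_i)}{1+\xi\alpha_ig(Y_i)}\ \Big|\ Y_1,\dots,Y_N\Big\},\qquad\alpha_i=\alpha(Z_i).$$

Given $\xi$, the summands are independent and centered. Since $2C-1-l\ge k$, Jensen's inequality bounds the information of the cube by a multiple of

$$N\Delta^{4C-2}+Na^2\Delta^{2k}. \tag{5.5}$$

For a second bound, write each summand as

$$\frac{g_0}{1+\xi\alpha_ig}-\frac{\alpha_i^2gg_1}{1+\xi\alpha_ig}+\xi\alpha_ig_1.$$

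The first terms are centered given $\xi$, so their sum has $L^2$ norm $O(N^{1/2}\Delta^{2C-1})$. By Hölder's inequality, the sum of the second terms has $L^2$ norm $O(Na^2\Delta^{2C-1})$. The third terms contribute

$$\mathrm E(\xi|Y)\sum_i\alpha_ig_1(Y_i),\qquad\text{where}\quad\mathrm E(\xi|Y)=\tanh\sum_i\operatorname{artanh}\{\alpha_ig(Y_i)\}.$$

Given $\xi$, the variable $\alpha_ig_1(Y_i)$ has mean $O(a^2\Delta^{2C-1})$ and $L^4$ norm $O(a\Delta^{2C-1-l})$. The variable $\operatorname{artanh}\{\alpha_ig(Y_i)\}$ has mean $O(a^2\Delta^{2l})$ and $L^4$ norm $O(a\Delta^l)$. The fourth moment bound for independent sums, together with $|\tanh u|\le\min(1,|u|)$, gives

$$\|\mathrm E(\xi|Y)\|_4\lesssim\min(1,N^{1/2}a\Delta^l),\qquad\Big\|\sum_i\alpha_ig_1(Y_i)\Big\|_4\lesssim N^{1/2}a\Delta^{2C-1-l}+Na^2\Delta^{2C-1}.$$

The product has $L^2$ norm $O(Na^2\Delta^{2C-1})$, whatever the type $l$. So the information of the cube is also at most a multiple of

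$$(N+N^2a^4)\Delta^{4C-2}. \tag{5.6}$$

Sum (5.5) and (5.6) over the cubes, using $\mathrm E\sum N^2\le n+n^2/J$. This gives

$$I(t)\lesssim n\Delta^{4C-2}+\min\{na^2\Delta^{2k},\ n^2a^{4+d/s}\Delta^{4C-2}\}.$$

For $r=1$ only the first term is present. Take $\Delta$ to be a small multiple of $\Delta_n(C)$, so that $I(t)\le1$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is then at most $\frac12\int_0^1I(t)^{1/2}dt\le\frac12$. Le Cam's inequality gives $R_n\gtrsim\delta$. ∎

**Proof of Corollary 1.** In $\Delta_n(k)$, the first term of the maximum is at least the second exactly when

$$a^{d/(2s)}\ge(na^2)^{-1/(2k)},\qquad\text{that is,}\qquad a\ge n^{-s/(2s+kd)}.$$

For $k=C$, the second term is at most $n^{-1/(4C-2)}$ exactly when $a\ge n^{-s/(4s+d)}$. This threshold is below the previous one exactly when $s<(C-1)d/2$, which gives (a).

For (b), both bounds equal $n^{-1/(4C-2)}$ unless $(na^2)^{-1/(2k)}<n^{-1/(4C-2)}$. In that case $a>n^{-(r-1)/(4C-2)}$, so $a^{d/(2s)}\ge n^{-1/(4C-2)}$. The first term of the maximum then dominates, and both bounds equal it. ∎

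The remaining proofs use a two-point argument. Suppose two models in the class have components of the form $\phi^\delta_\theta$, and their coefficient sets are at distance $\gtrsim\delta$. Suppose also that, at every covariate value, their mixing measures have equal $M_j$ for $j<N$. By Lemma 6, their $\chi^2$ divergence is $O(\delta^{2N})$. Taking $\delta$ to be a small multiple of $n^{-1/(2N)}$ gives

$$R_n^\beta\gtrsim n^{-1/(2N)}. \tag{5.7}$$

We also need one family of signed measures. Define a linear functional on polynomials in $v$ by $\mathcal L_\mu(v^j)=\mu^{2j}/(2j-1)!!$, with $\mathcal L_\mu(1)=1$. For distinct nodes $v_1,\dots,v_q$ with Lagrange polynomials $\ell_i$, put $\omega_i(\mu)=\mathcal L_\mu(\ell_i)$ and

$$\nu_\mu=\tfrac12[(\mu,0)]+\tfrac12[(-\mu,0)]-\sum_{i=1}^q\omega_i(\mu)[(0,v_i)]. \tag{5.8}$$

Its odd moments vanish, and $H_{2j}(0,v)=(2j-1)!!\,v^j$. Hence $M_j(\nu_\mu)=0$ for $j<2q$. If $\mathcal L_\mu\{\prod_i(v-v_i)\}=0$, this extends to $j<2q+2$.

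**Proof of Theorem 3.** The upper bound follows from Theorem 2.

For the lower bound, take $\mu=1$, $q=k-1$, and $v_i=iu$ for $2\le i\le q$, with $u$ large. Put $Q=\prod_{i\ge2}(1-v/v_i)$ and $v_1=\mathcal L_1(vQ)/\mathcal L_1(Q)$. Then $M_j(\nu_1)=0$ for $j<2k$.

As $u\to\infty$, we have $v_1\to1$ and $\omega_1=\mathcal L_1(Q)/Q(v_1)\to1$. For $i\ge2$, let $Q_i=Q/(1-v/v_i)$, so that $Q_i=Q+vQ_i/v_i$. Then

$$\omega_i=\frac{\mathcal L_1\{(v-v_1)vQ_i\}}{v_i(v_i-v_1)Q_i(v_i)}.$$

The numerator tends to $\frac13-1$, and $Q_i(v_i)$ has sign $(-1)^i$. Fix $u$ so large that every $\omega_i$ has sign $(-1)^{i-1}$.

The measure $\nu_1$ has $k+1$ atoms, with at least $\lceil q/2\rceil$ of each sign. Since $r\ge2$, we have $\lceil q/2\rceil\ge C-r+1$. Choose a set $T_+$ of $C-r+1$ positive atoms that includes $(1,0)$, and a set $T_-$ of $C-r+1$ negative atoms. Let $T_0$ contain the other $r-1$ atoms.

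Consider the pairs $(w,w')$ of signed measures on $T_+\cup T_0$ and $T_-\cup T_0$ whose difference is a multiple of $\nu_1$. They form an $r$-dimensional space. On this space $w$ and $w'$ determine each other and have equal mass. Taking a small positive multiple of $\nu_1$ shows that the space contains a pair of strictly positive probability vectors.

Perturb this pair along a basis of the mass-zero subspace, with small multiples of $z_1,\dots,z_1^{r-1}$ as coefficients. This gives two proportion functions satisfying C and D for small $\pi_0$ and $a_0$. The first model has an intercept equal to $\delta$, while all intercepts of the second lie in $\{0,-\delta\}$. Now apply (5.7) with $N=2k=4C-2r$. ∎

**Proof of Theorem 4.** The upper bound in (a) is part of Theorem 2.

We construct proportions that are positive and analytic in a variable $\mu$ near $0$, and then substitute $\mu=\mu_0z_1$. The component means will be affine in $\mu$. They are valid regression functions because $z_1$ is a regressor. Condition C holds for small $\mu_0$ and $\pi_0$. If the proportions span a space of dimension at least $r$, then D holds for small $a_0$.

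(a) For $0\le i\le2C-1$, put $t_i(\mu)=i+b_i\mu$. Choose the $b_i$ generically, so that every pair of lines crosses and different pairs cross at different values of $\mu$. Put

$$\lambda_i(\mu)=\prod_{j\ne i}\{t_i(\mu)-t_j(\mu)\}^{-1}.$$

By the divided difference identity, $\sum_i\lambda_it_i^j=0$ for $j<2C-1$. Near $\mu=0$, the signs of the $\lambda_i$ alternate. Give the even lines to one model and the odd lines to the other, with components $N(\delta t_i,1)$ and proportions proportional to $|\lambda_i|$. The two normalizing sums are equal.

Each $\lambda_i$ has a pole where line $i$ meets a line of the opposite parity. No other $\lambda_j$ of the same parity as $i$ has that pole. So the proportions in each model are linearly independent. The intercepts of the two models differ by at least $\delta$, and (5.7) applies with $N=2C-1$.

(b) Use (5.8) with nodes $-1,1,2,\dots,q-1$. The map $Q\mapsto\mathcal L_\mu(Q)$ is injective into the polynomials in $\mu$, so the functions $\omega_i(\mu)$ are linearly independent. Also $\sum_i\omega_i=1$ and $\omega_i(0)=\ell_i(0)$. Near $\mu=0$, the weight of node $-1$ is therefore positive, and the weight of node $j\ge1$ has sign $(-1)^{j-1}$.

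First take $q=2C-2$. Then $C$ of the $\omega_i$ are positive and $C-2$ are negative. Normalize the positive and negative parts of $\nu_\mu$ to obtain two $C$-component models. Their proportions span spaces of dimension $C-1$ and $C$, respectively. The first model has slopes $\pm\delta\mu_0$, and all slopes of the second are zero. Applying (5.7) with $N=4C-4$ proves the bound for $r\le C-1$.

Next take $q=2C-3$. Then $C-1$ of the $\omega_i$ are positive and $C-2$ are negative. Add $e^\mu[(\mu,0)]$ to both parts of $\nu_\mu$ before normalizing. Each model has $C$ components. Since $e^\mu$ is not a polynomial, both have linearly independent proportions. The first model has a slope $-\delta\mu_0$, while the slopes of the second lie in $\{0,\delta\mu_0\}$. Applying (5.7) with $N=4C-6$ completes the proof. ∎
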